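# Optimal Harmonic Majorants in Finite-Horizon Stopping, with a European Representation of the American Call at Interest Rate −σ²/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value of a perpetual stopping problem for a one-dimensional diffusion can be found by minimizing over harmonic majorants of the reward. With a finite horizon, harmonic majorants are prices of European claims, and the corresponding strong duality asserts that an American option is priced exactly by a dominating European one. This paper proves that assertion for the Black–Scholes American call without dividends when the interest rate equals $-\sigma^2/2$. One non-negative European payoff serves for all maturities, and the American price is the minimum of its European prices over the same and longer maturities. The speed of the logarithmic exercise boundary is shown to be a Stieltjes function. Strong duality is also obtained for an infinite-dimensional class of Brownian problems with time-dependent rewards. The proof combines a maximum principle in complex time with a passage time of a subordinator. Other interest rates, including the put with a positive rate, are not covered.

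**Keywords.** optimal stopping, linear programming, duality, finite horizon, representable American option, complete Bernstein function

**2020 MSC Classification.** Primary: 60G40. Secondary: 35R35, 91G20

## 1 Introduction

This paper establishes strong duality between stopping rules and harmonic majorants for two kinds of finite-horizon problems. Neither has a known closed-form solution. The optimal majorant is obtained from the behaviour of the stopping boundary at complex values of time.

Let $W$ be a standard Brownian motion and let $X(u)=x+\sqrt2\,W(u)$. Its transition operators are
$$P_tF(y)=\int p_t(y-z)F(z)\,dz,\qquad p_t(y)=(4\pi t)^{-1/2}e^{-y^2/4t},$$
with $P_0F=F$. The reward $G(t,y)$ depends on the remaining time $t$ and the position $y$. For a horizon $T>0$, the value function is
$$V(T,x)=\sup_{\tau\le T}E\big[G(T-\tau,X(\tau))\big],\tag{1.1}$$
where $\tau$ ranges over the stopping times of $W$. We study two rewards.

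**Problem I.** $G(t,y)=g(y):=(1-e^{-y})^+$.

**Problem II.** $G(0,y)=I_{\{y\le0\}}$, and $G(t,y)=\pi(t):=1-\exp\big(-\int_0^tH(s)\,ds\big)$ for $t>0$. Here $H$ satisfies Condition 3.1 below.

After a change of numéraire, Problem I is the American call with interest rate $-\sigma^2/2$ and no dividends. It is also the American put with zero interest rate and dividend yield $-\sigma^2/2$, and the stock loan whose loan rate exceeds the riskless rate by $\sigma^2/2$. In Problem II a digital claim may be surrendered for a rebate. Ekström and Janson [9] use problems of this type to solve the inverse first-passage problem.

Helmes and Stockbridge [10] imbed the perpetual discounted problem in a linear program (LP) over measures. They then discard every constraint except those coming from the two fundamental harmonic functions, and prove that the value does not change. The value function is therefore the lower envelope of the harmonic majorants of the reward. Christensen [3] carried the dual program to finite horizons as a numerical method and observed very small gaps. Whether the gap is zero is a much more delicate question than in the perpetual case. It requires the solution of the free boundary problem to extend across the boundary to a non-negative solution of the heat equation on the whole line.

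The question goes back to Jourdain and Martini [13]. They start from a European payoff and show that, under suitable conditions, minimizing its price over maturities produces an American payoff whose price is European in the continuation region. They leave open which American payoffs arise, and in [14] they show that a natural family of European payoffs does not produce the put with a positive interest rate. Christensen, Kallsen and Lenga [6] call an American option *representable* if a non-negative European payoff dominates it at all times and has the same price in the continuation region. They give a sufficient criterion in terms of the unknown dual optimizer, together with numerical evidence for the put. We know of no published proof of representability for any Black–Scholes put or call in which early exercise actually occurs.

Our main result, Theorem 5.3, supplies such a proof for Problem I. There is a positive random variable $Y$ with mean $2$ such that the payoff $f(y)=E[\min(y^+,Y)]$ satisfies
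$$V(T,x)=\min_{t\ge T}P_tf(x)\qquad\text{for all }T>0,\ x\in\mathbb R.\tag{1.2}$$
In the continuation region the minimum is attained at $t=T$. As in [10], the value function is a lower envelope of harmonic majorants, and here they are all time shifts of one function. Theorem 5.4 is the analogue for Problem II, with shifts in space.

The main new step is Theorem 3.3. Its proof joins two classical devices: invariant convex sets for diffusion systems [7], and the boundary-point argument of geometric function theory [12]. The final step uses the method of images [15, 16]. A different hodograph transformation was applied to the inverse first-passage problem in [2].

Section 2 formulates the linear programs. Section 3 proves the invariance result in complex time, and Section 4 uses it to construct the stopping boundary. Section 5 builds the majorant and proves strong duality. Examples are given in Section 6.

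## 2 The Linear Programs and Weak Duality

Fix $T>0$ and $x\in\mathbb R$. The functions $e^{\lambda y-\lambda^2u}$ take over the role of the two harmonic functions in [10]. The auxiliary LP, over measures $\nu\geq 0$ on $[0,T]\times\mathbb R$, is
$$\begin{cases}\text{Maximize}&\displaystyle\int G(T-u,y)\,\nu(du\times dy)\\[4pt] \text{Subject to}&\displaystyle\int e^{\lambda y-\lambda^2u}\,\nu(du\times dy)=e^{\lambda x},\quad\forall\lambda\in\mathbb R.\end{cases}\tag{2.1}$$
The dual LP, over Borel functions $F\ge0$, is
$$\begin{cases}\text{Minimize}&P_TF(x)\\ \text{Subject to}&P_tF(y)\ge G(t,y),\quad\forall (t,y)\in[0,T]\times\mathbb R.\end{cases}\tag{2.2}$$
Denote their values by $V_{alp}(T,x)$ and $V_{dlp}(T,x)$. Program (2.2) is the problem of the cheapest dominating European option in [3, 6].

**Theorem 2.1 (Weak Duality).** $V(T,x)\le V_{alp}(T,x)\le V_{dlp}(T,x)$.

*Proof.* By optional sampling, the law of $(\tau,X(\tau))$ is feasible for (2.1). This gives the first inequality.

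Now let $\nu$ and $F$ be feasible. Taking $\lambda=0$ shows that $\nu$ is a probability measure. Draw $(u,y)$ from $\nu$ and add to $y$ a centred normal variable of variance $2(T-u)$. The sum has moment generating function $e^{\lambda x+\lambda^2T}$, so it has the law of $X(T)$. Hence
$$P_TF(x)=\int P_{T-u}F(y)\,d\nu\ge\int G(T-u,y)\,d\nu.\qquad\square$$

## 3 Invariance in Complex Time

### 3.1 Derivation of the Equation

We first explain where our equation comes from. The proofs do not rely on this formal computation.

Suppose that the continuation region is $\{y<b(t)\}$. Let $J=V_y$ in Problem I and $J=1-V$ in Problem II. Then $J_t=J_{yy}$ in the continuation region. On its boundary $J_y=0$, and $J$ equals $e^{-b(t)}$ or $1-\pi(t)$, respectively. Take $\mu=J_y/J$ as the space variable and $q=-(\log J)_{yy}$ as the unknown. The free boundary becomes the fixed line $\mu=0$, its speed is $b'(t)=q_\mu(t,0)$, and
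$$q_t=q^2(q_{\mu\mu}-2)\quad(\mu>0),\qquad q(t,0)=\kappa\,q_\mu(t,0)+H(t).\tag{3.1}$$
Here and for the rest of the paper,
$$\kappa=1,\ H\equiv0\ \text{ in Problem I},\qquad \kappa=0\ \text{ in Problem II}.$$

Let $\mathbb H$ be the open upper half-plane and let $\Omega=\mathbb C\setminus(-\infty,0]$. Square roots are principal. For $t\in\mathbb H$ define
$$K(t)=\big\{q\in\mathbb C:\ \operatorname{Im}(tq)\ge0,\ \ \operatorname{Im}(\sqrt t\,q)\le0,\ \ -\operatorname{Im}q\ge2|q|^2\operatorname{Im}t\big\}.$$
This is the intersection of a sector with a disc. It is compact and convex, and it contains $0$. With $\theta=\arg t$, a point $q\ne0$ belongs to $K(t)$ exactly when
$$-\theta\le\arg q\le-\theta/2\qquad\text{and}\qquad\operatorname{Im}(1/q-2t)\ge0.\tag{3.2}$$
The second condition reads $|q|\le\sin(-\arg q)/(2\operatorname{Im}t)$. Treating $\theta\le\pi/2$ and $\theta\geq\pi/2$ separately gives
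$$|q|\le\frac1{2\operatorname{dist}(t,(-\infty,0])},\qquad q\in K(t).\tag{3.3}$$

**Condition 3.1.** *In Problem II, $H$ is holomorphic on $\Omega$ and positive on $(0,\infty)$, and $H(t)\in K(t)$ for all $t\in\mathbb H$. Moreover, $\eta(z)=zH(z^2)$, defined for $\operatorname{Re}z>0$, extends holomorphically to a neighbourhood of $0$.*

Example 6.3 gives explicit functions of this kind. In Problem I we put $\eta\equiv0$.

We will repeatedly use the following fact. If a holomorphic function is real on a real interval and has non-negative imaginary part above it, then it is non-decreasing on that interval. In particular $\sqrt t\,H(t)$ is non-increasing, so $\eta'(0)\le0$.

### 3.2 Analysis of a Finite System

Fix an integer $n\ge2$ and let $\delta=1/n$. We replace (3.1) by
$$q_i'=q_i^2\big((\Delta q)_i-2\big),\qquad(\Delta q)_i=\frac{q_{i+1}-2q_i+q_{i-1}}{\delta^2},\qquad0\le i\le n^2,\tag{3.4}$$
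with the conventions
$$q_{-1}=\frac{\kappa q_0+\delta H}{\kappa+\delta},\qquad q_{n^2+1}=q_{n^2}.\tag{3.5}$$
For a solution whose components do not vanish, put
$$\Phi^1_i=t\,q_i,\qquad\Phi^2_i=-\sqrt t\,q_i,\qquad\Phi^3_i=1/q_i-2t,\qquad 0\le i\le n^2.$$
Call the solution *strict* at $t\in\mathbb H$ if all of these numbers have positive imaginary part.

**Lemma 3.2.** *For some $\varepsilon>0$, system (3.4)–(3.5) has a holomorphic solution on $\Omega\cap\{|t|<\varepsilon\}$ which is positive on $(0,\varepsilon)$ and strict on $\mathbb H\cap\{|t|<\varepsilon\}$.*

*Proof.* Put $z=\sqrt t$ and $q_i=u_i(z)/z$. The system becomes
$$zu_i'=u_i+2u_i^2(\Delta u)_i-4zu_i^2,\qquad\Delta u=-Au+\omega\,\eta(z)\,e_0.\tag{3.6}$$
Here $\omega=1/(\delta(\kappa+\delta))$, $e_0$ is the coordinate vector with index $0$, and $A$ is the positive definite symmetric matrix with quadratic form $\delta^{-2}\sum_{i<n^2}(u_{i+1}-u_i)^2+\omega u_0^2$.

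The function
$$\langle Au,u\rangle-2\omega\eta(0)u_0-\sum_i\log u_i$$
attains its minimum over the open positive orthant at some point $a$. Its gradient vanishes there, so $2a_i(\Delta a)_i=-1$ when $z=0$. Thus the right-hand side of (3.6) vanishes at $(z,u)=(0,a)$.

The Jacobian in $u$ at this point is $-I-2\operatorname{diag}(a_i^2)A$, whose eigenvalues are negative. The Briot–Bouquet theorem [11, Chapter 4] states that a holomorphic system $zu'=\Psi(z,u)$ with $\Psi(0,a)=0$ has a unique holomorphic solution with $u(0)=a$, provided that no eigenvalue of $\partial_u\Psi(0,a)$ is a positive integer. It therefore applies to (3.6). By uniqueness, the Taylor coefficients of $u$ are real.

Comparing coefficients of $z$ shows that $c=u'(0)$ satisfies
$$a_i^{-2}c_i+(Ac)_i=-2+\omega\eta'(0)I_{\{i=0\}}<0.$$
If the largest $c_i$ were non-negative, the left-hand side would be non-negative at that index. Hence every $c_i$ is negative.

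As functions of $z$, the quantities $\Phi_i^1,\Phi_i^2,\Phi_i^3$ are $zu_i$, $-u_i$ and $z/u_i-2z^2$. Their derivatives at $0$ are $a_i$, $-c_i$ and $1/a_i$, all positive. A holomorphic germ $\Phi$ with real coefficients satisfies $\operatorname{Im}\Phi(z)=(\Phi'(0)+O(|z|))\operatorname{Im}z$. This gives strictness. $\square$

**Theorem 3.3 (Invariance).** *The solution in Lemma 3.2 extends holomorphically to $\Omega$. It is positive on $(0,\infty)$ and strict on all of $\mathbb H$.*

*Proof.* We exhaust $\mathbb H$ by the discs
$$D_\rho=\{|t-i\rho|<\rho\}=\{\operatorname{Im}(-1/t)>1/(2\rho)\}.$$
Let $\rho^*$ be the supremum of those $\rho$ for which the solution extends to a strict solution on $D_\rho$. Lemma 3.2 gives $\rho^*>0$. Suppose that $\rho^*<\infty$, and write $D=D_{\rho^*}$.

By (3.3), the solution is bounded on $D\cap\{|t|\ge\varepsilon/4\}$, a set whose closure is compact in $\mathbb H$. Cauchy's existence theorem extends it to discs of one fixed small radius about the points of this set. Since $D$ is convex, these extensions are consistent. Together with Lemma 3.2, they define the solution on a neighbourhood of $\overline D\setminus\{0\}$. No component vanishes, because (3.4) can be read as a linear homogeneous equation for $q_i$.

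If the solution were strict on $\partial D\setminus\{0\}$, compactness and Lemma 3.2 would make it strict on a larger disc. So there are a point $t\in\partial D\setminus\{0\}$ and an index $i$ for which at least one of $\Phi^1_i(t),\Phi_i^2(t),\Phi_i^3(t)$ is real. Fix this $t$ and $i$, and write
$$q=q_i(t),\qquad w=(\Delta q)_i(t),\qquad\text{so that}\qquad q_i'(t)/q^2=w-2.$$
We need two observations.

First, all the values $q_j(t)$ lie in $K(t)$. This includes the two values in (3.5), since $K(t)$ is convex and contains $H(t)$. Hence $K(t)$ contains the segment from $q$ to
$$q+\tfrac{\delta^2}{2}w=\tfrac12\big(q_{i-1}(t)+q_{i+1}(t)\big).\tag{3.7}$$

Second, let $\Phi$ be any one of $\Phi^1_i,\Phi^2_i,\Phi^3_i$ which is real at $t$. In the variable $-1/t$, it has positive imaginary part above a horizontal line and is real at a point of that line. Its derivative in this variable is therefore real and strictly positive at that point, by Hopf's lemma. That is,
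$$t^2\Phi'(t)>0.\tag{3.8}$$
By (3.2), $0\le\arg(tq)<\pi/2$. Since $\Phi'(t)/q^2=t^2\Phi'(t)\,(tq)^{-2}$, we obtain
$$\operatorname{Im}\frac{\Phi'(t)}{q^2}\le0,\quad\text{with strict inequality if }\operatorname{Im}(tq)>0.\tag{3.9}$$

Each of the four possible cases now leads to a contradiction.

*Case (a): $\Phi_i^2(t)$ is real.* By (3.7), $\operatorname{Im}(\sqrt t\,w)\le0$. For $\Phi=\Phi_i^2$,
$$\frac{\Phi'(t)}{q^2}=-\sqrt t\,w+2\sqrt t-\frac1{2\sqrt t\,q}.$$
The last term is real, so the imaginary part is at least $2\operatorname{Im}\sqrt t>0$. This contradicts (3.9).

*Case (b): $\Phi_i^1(t)$ is real and $\Phi_i^3(t)$ is not.* By (3.7), $\operatorname{Im}(tw)\ge0$. For $\Phi=\Phi_i^1$,
$$\frac{\Phi'(t)}{q^2}=tw+\Big(\frac1q-2t\Big)$$
has positive imaginary part, again contradicting (3.9).

*Case (c): $\Phi_i^3(t)$ is real and $\Phi_i^1(t)$ is not.* By (3.7) and (3.2), we have $\operatorname{Im}\frac1{q+sw}\ge2\operatorname{Im}t=\operatorname{Im}\frac1q$ for small $s\ge0$. Differentiating at $s=0$ gives $\operatorname{Im}(-w/q^2)\ge0$. But $(\Phi^3_i)'(t)=-w$, so this contradicts the strict form of (3.9).

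*Case (d): $\Phi_i^1(t)$ and $\Phi_i^3(t)$ are both real.* We have the identity $\Phi^3_i=t\,(1/\Phi_i^1-2)$. Since $t$ is not real, $\Phi^1_i(t)=1/2$. Differentiating the identity then gives $(\Phi_i^3)'(t)=-4t\,(\Phi_i^1)'(t)$. By (3.8) the quotient of these two derivatives is real, which is impossible.

Hence $\rho^*=\infty$. By (3.3), the solution is bounded in $\mathbb H$ near each point of $(0,\infty)$, so the same existence theorem continues it across this half-line. Its components are positive on $(0,\varepsilon)$. They are therefore real on all of $(0,\infty)$ and, having no zeros, positive there. Schwarz reflection completes the extension to $\Omega$. $\square$

Write $R_i=1/q_i$. The functions $\Phi_i^1,\Phi_i^2,\Phi_i^3$ are non-decreasing on $(0,\infty)$. Together with (3.3), this gives
$$0<q_i\le\frac1{2t},\qquad\max\Big(2,\frac{R_i}{2t}\Big)\le R_i'\le\frac{R_i}t,\qquad t>0.\tag{3.10}$$

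## 4 Construction of the Stopping Boundary

A *complete Bernstein function* is a function which is holomorphic on $\Omega$, is non-negative on $(0,\infty)$, and has non-negative imaginary part on $\mathbb H$. We use the following facts from [17, Chapters 5–7].

- These functions form a convex cone, closed under finite pointwise limits on $(0,\infty)$.
- If $\phi$ belongs to the cone, so does $p\mapsto p\,\phi(1/p)$.
- Each such $\phi$ is a Bernstein function, that is, $\phi'$ is completely monotone. If also $\phi(0+)=0$, there is a subordinator $\Gamma$ with $E[e^{-p\Gamma(z)}]=e^{-z\phi(p)}$.

We first let the mesh tend to zero.

**Proposition 4.1.** *There is a function $q$ on $\Omega\times[0,\infty)$, holomorphic and without zeros in $t$, such that $q(t,\mu)\in K(t)$ for $t\in\mathbb H$. On $(0,\infty)\times[0,\infty)$ the functions $q,q_t,q_\mu,q_{\mu\mu}$ are continuous, (3.1) holds, and $q_\mu\ge0$. Moreover, $q$ and $R=1/q$ satisfy (3.10).*

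*Proof.* Fix $t>0$ and consider the slopes $d_i=(q_i-q_{i-1})/\delta$ in the finite system. By (3.4), (3.5) and (3.10),
$$d_i-d_{i+1}=\delta(R_i'-2)\ge0,\qquad d_{n^2+1}=0,\qquad q_{-1}=\kappa d_0+H.$$
Thus the slopes are non-negative and non-increasing in $i$.

We need a lower bound on $q_0$ which does not depend on $n$. In Problem II, $q_0\ge q_{-1}=H(t)$. In Problem I, $d_0=q_{-1}\le q_0$, so $q_i\le2q_0$ for $i\le n$. Therefore
$$q_0\ge d_0-d_n=\delta\sum_{i<n}(R_i'-2)\ge\frac1{4tq_0}-2,$$
which gives such a bound.

The slopes are also bounded independently of $n$. Indeed, $d_n\le q_n-q_0\le1/(2t)$, and $d_0-d_n\le1/(tq_0)$ by (3.10).

Set $q^n(t,\mu)=q_{\lfloor n\mu\rfloor}(t)$ for $\mu\le n$. By (3.3) and Montel's theorem, a subsequence converges locally uniformly on $\Omega$ for every rational $\mu$. By the bound on the slopes, $q^n(t,\mu_n)$ then converges along this subsequence for every $t>0$ whenever $\mu_n\to\mu$. Vitali's theorem makes the convergence locally uniform on $\Omega$. Call the limit $q(t,\mu)$.

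The same argument shows that $q$ and $q_t$ are jointly continuous. The limit is positive for $t>0$, so it has no zeros by Hurwitz's theorem. Membership of $K(t)$, monotonicity in $\mu$ and (3.10) all pass to the limit.

Finally, for $t>0$,
$$q_k=q_0+k\delta\,d_0-\delta^2\sum_{i<k}(k-i)(R_i'-2).$$
Taking $k=n$ shows that $d_0$ converges to a continuous function $v(t)$. Letting $k\delta\to\mu$ then yields
$$q(t,\mu)=q(t,0)+\mu v(t)-\int_0^\mu(\mu-\xi)\big(R_t(t,\xi)-2\big)\,d\xi,\tag{4.1}$$
together with $q(t,0)=\kappa v(t)+H(t)$. Hence $R_t=2-q_{\mu\mu}$ and $q_\mu(t,0)=v(t)$. This is (3.1), with the stated regularity. $\square$

Define
$$b(t)=\int_0^tq_\mu(s,0)\,ds,\qquad Q(t)=\exp\Big(-\int_0^tq(s,0)\,ds\Big).$$
The next proof shows that both integrals converge. The boundary condition in (3.1) gives
$$Q=e^{-b}\ \text{ in Problem I},\qquad Q=1-\pi\ \text{ in Problem II}.\tag{4.2}$$

**Proposition 4.2.** *The function $b$ is a complete Bernstein function with $b'>0$, and $Q$ decreases from $1$ to $0$. For some constant $C$,*
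$$b(t)\le C(t^{1/4}+t^{1/2})\ \text{ for all }t>0,\qquad b(t)^2\ge\tfrac15\,t\log(1/t)\ \text{ for small }t.\tag{4.3}$$

*Proof.* Write $q_0(t)=q(t,0)$ and $v(t)=q_\mu(t,0)$. The function $\sqrt t\,q_0$ is non-increasing and $tq_0$ is non-decreasing. Hence
$$q_0(t)\ge q_0(1)\,t^{-1/2}\quad(t\le1),\qquad q_0(t)\ge q_0(1)\,t^{-1}\quad(t\ge1).\tag{4.4}$$

Since $R_t\le1/(tq_0)$, equation (4.1) gives
$$\frac1{2t}\ge q(t,\mu)\ge\mu v-\frac{\mu^2}{2tq_0}.$$
Choosing $\mu=tq_0v$ yields $v\le1/(t\sqrt{q_0})$. By (4.4), $v=O(t^{-3/4})$ at zero and $v=O(t^{-1/2})$ at infinity. This proves the first part of (4.3). It also shows that $q_0=\kappa v+H=O(t^{-3/4})$ at zero, so $Q(0+)=1$. The second part of (4.4) gives $Q(\infty)=0$.

By (4.4), $R(s,\mu)\le R(s,0)\to0$ as $s\to0$. Integrating $R_t-2=-q_{\mu\mu}$ therefore gives
$$\int_0^M\big(R(t,\mu)-2t\big)\,d\mu=b(t)-\int_0^tq_\mu(s,M)\,ds.$$
As $q$ is concave in $\mu$, we have $0\le q_\mu(s,M)\le\min\{v(s),1/(2sM)\}$. Dominated convergence yields
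$$b(t)=\int_0^\infty\big(R(t,\mu)-2t\big)\,d\mu.\tag{4.5}$$

For each $\mu$, the integrand is a complete Bernstein function of $t$, by (3.2) and (3.10). Hence so is $b$. The integrand is positive at $\mu=0$ for small $t$, so $b\not\equiv0$. Since $b'$ is completely monotone, $b'>0$.

Let $m=2tq_0\in(0,1]$. Insert $q\le q_0+b'\mu$ in (4.5), and integrate only up to the point where $q_0+b'\mu=1/(2t)$. The result is
$$b\,b'\ge\log(1/m)-1+m.\tag{4.6}$$
Now $tb'\le b$ by concavity, and $m=O(t^{1/4})$ at zero. The second part of (4.3) follows. $\square$

For $\lambda>0$ put $e_\lambda(t)=e^{\lambda b(t)-\lambda^2t}$. By (4.3), $e_\lambda(0+)=1$ and $e_\lambda(\infty)=0$. The next identity is an integral equation of the type studied in [4, 5].

**Proposition 4.3.** *For every $\lambda>0$,*
$$\int_0^\infty e_\lambda(t)\,\big(-Q'(t)\big)\,dt=1.\tag{4.7}$$

*Proof.* Define
$$\mathcal E(t,\mu)=Q(t)\,e_\lambda(t)\exp\Big(-\int_0^\mu(\lambda+\xi)R(t,\xi)\,d\xi\Big).$$
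Using $R_t=2-q_{\mu\mu}$ and integrating by parts in the exponent, we find
$$\mathcal E_\mu=-(\lambda+\mu)R\,\mathcal E,\qquad \mathcal E_t=\big[(\lambda+\mu)q_\mu-(\lambda+\mu)^2-q\big]\mathcal E.$$
It follows that
$$(R\,\mathcal E)_t=\big((\lambda+\mu-q_\mu)\,\mathcal E\big)_\mu.$$

Since $R\ge2t$, the function $\mathcal E$ has Gaussian decay in $\mu$, while $R$ and $q_\mu$ are bounded. Both statements hold locally uniformly in $t$. Hence $B(t)=\int_0^\infty R\,\mathcal E\,d\mu$ satisfies
$$B'=(b'-\lambda)\,Q\,e_\lambda=Q\,e_\lambda'/\lambda.$$

Split the integral defining $B$ at $M\ge0$, and use $R\,\mathcal E=-\mathcal E_\mu/(\lambda+\mu)$ on $[M,\infty)$. This gives
$$0\le B(t)\le e_\lambda(t)\Big(MR(t,0)+\frac1{\lambda+M}\Big).$$
Taking $M=0$ shows that $B(\infty)=0$. Letting $t\to0$ and then $M\to\infty$ shows that $B(0+)=0$. Thus $\int_0^\infty Q\,e_\lambda'\,dt=0$, and integration by parts gives (4.7). $\square$

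## 5 The Harmonic Majorant and Strong Duality

The following consequence of the exponential martingale of a subordinator will be used twice. It produces the European payoff, and it shows that (4.7) determines $Q$.

**Lemma 5.1.** *Let $\phi$ be a Bernstein function with $\phi(0+)=0$, and let $\Gamma$ be its subordinator. For $a\ge0$ put $\zeta_a=\inf\{z\ge0:z^2-\Gamma(z)>a\}$. Then*
$$E\big[e^{\zeta_a\phi(p)-\zeta_a^2p};\ \zeta_a<\infty\big]=e^{-ap},\qquad p>0.$$

*Proof.* The process $z^2-\Gamma(z)$ is right-continuous and has no upward jumps. Hence $\Gamma(\zeta_a)=\zeta_a^2-a$ on $\{\zeta_a<\infty\}$.

Change measure by the martingale $L(z)=e^{z\phi(p)-p\Gamma(z)}$. Under the new law $\widetilde P$, the process $\Gamma$ is a subordinator with finite mean $\phi'(p)$. The law of large numbers therefore gives $\widetilde P(\zeta_a<\infty)=1$. By optional sampling, $\widetilde P(\zeta_a<z)=E[L(\zeta_a);\zeta_a<z]$. Letting $z\to\infty$ proves the claim. $\square$

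**Proposition 5.2.** *There is a probability measure $\psi$ on $(0,\infty)$ such that the functions*
$$f(y)=\int\min(y^+,z)\,\psi(dz),\qquad h(t,y)=P_tf(y)$$
*have the following properties for every $t>0$:*

(a) *$h_t=h_{yy}$ is positive for $y<b(t)$, zero at $y=b(t)$, and negative for $y>b(t)$;*

(b) *$h_y(t,b(t))=Q(t)$.*

*Proof. Step 1: the measure.* Since $b$ is a complete Bernstein function, so is
$$\beta(p)=2p\,b\big(1/(4p)\big).$$
By (4.3), $\beta(0+)=0$, and $\beta(p)^2\ge\frac15p\log p$ for large $p$. Let $\Gamma$ be the subordinator of $\beta$, and let
$$Y=\inf\{z\ge0:z^2>\Gamma(z)\}.\tag{5.1}$$

We claim that $Y>0$ almost surely. For $z=2^{-k}$ with $k$ large, Markov's inequality gives
$$P\big(\Gamma(z/2)\le z^2\big)\le\exp\big(1-\tfrac z2\beta(z^{-2})\big)\le\exp(1-c\sqrt k)$$
with a constant $c>0$. These probabilities are summable. By the Borel–Cantelli lemma and the monotonicity of $\Gamma$, almost surely $\Gamma(z)>z^2$ for all sufficiently small $z>0$. This proves the claim.

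Let $\psi$ be the restriction of the law of $Y$ to $(0,\infty)$. Lemma 5.1, with $a=0$ and $p=1/(4t)$, gives
$$\int\exp\Big(\frac{z\,b(t)}{2t}-\frac{z^2}{4t}\Big)\psi(dz)=1,\qquad t>0.\tag{5.2}$$

*Step 2: proof of (a).* We do not yet know that $\psi$ has mass one, so for now define
$$f(y)=y^+-\int(y-z)^+\,\psi(dz).$$
Then $0\le f'\le1$, $f'(0+)=1$, and $f''$ is the unit mass at $0$ minus $\psi$. Hence
$$h_t(t,y)=h_{yy}(t,y)=p_t(y)\Big[1-\int\exp\Big(\frac{zy}{2t}-\frac{z^2}{4t}\Big)\psi(dz)\Big].$$
The bracket is strictly decreasing in $y$, and by (5.2) it vanishes at $y=b(t)$. This proves (a).

*Step 3: proof of (b).* Put
$$\widetilde Q(t)=h_y(t,b(t))=E\big[f'(b(t)+\sqrt{2t}\,N)\big],$$
where $N$ is standard normal. As $t\to0$, (4.3) gives $b(t)\to0$ and $b(t)/\sqrt t\to\infty$. Hence $\widetilde Q(0+)=1$. By (a), $\widetilde Q'=h_{yyy}(t,b(t))\le0$.

For $\lambda>0$ let
$$\widetilde B(t)=\int_{-\infty}^{b(t)}e^{\lambda y-\lambda^2t}\,h_y(t,y)\,dy.$$
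The heat equation and $h_{yy}(t,b(t))=0$ give $\widetilde B'=(b'-\lambda)\widetilde Q\,e_\lambda$. We have $0\le h_y\le1$, and $h_y(t,y)\to0$ as $t\to0$ when $y<0$. Thus $\widetilde B(0+)=\widetilde B(\infty)=0$. As in Proposition 4.3, integration by parts shows that (4.7) holds with $\widetilde Q$ in place of $Q$.

Now apply Lemma 5.1 with $\phi=b$ and $a>0$, noting that $\zeta_a\ge\sqrt a$. Integrate both versions of (4.7) in $\lambda$ against the law of $\zeta_a$ on $(0,\infty)$. By Tonelli's theorem,
$$\int_0^\infty e^{-at}\big(-Q'(t)\big)\,dt=P(\zeta_a<\infty)=\int_0^\infty e^{-at}\big(-\widetilde Q'(t)\big)\,dt.$$
Uniqueness of Laplace transforms gives $\widetilde Q'=Q'$. Both functions start at $1$, so (b) follows.

*Step 4: the total mass.* On $(0,\infty)$ we have $f'\ge1-\psi((0,\infty))$. Since $b>0$, it follows that $Q(t)=\widetilde Q(t)\ge\frac12\big(1-\psi((0,\infty))\big)$. As $Q(\infty)=0$, the measure $\psi$ has mass one, and the two formulas for $f$ agree. $\square$

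Put $b(0)=0$ and define the stopping rule
$$\tau^*=\inf\{u\in[0,T]:X(u)\ge b(T-u)\}\wedge T.$$

**Theorem 5.3 (Strong Duality for Problem I).** *Let $g(y)=(1-e^{-y})^+$, and let $b,\psi,f,h$ be as constructed above for Problem I. None of them depends on $T$ or $x$.*

(a) *$h(t,y)\ge g(y)$ for all $t\ge0$ and $y\in\mathbb R$. For $t>0$, equality holds exactly when $y=b(t)$.*

(b) *For all $T>0$ and $x\in\mathbb R$, the rule $\tau^*$ is optimal, the optimal values of (2.1) and (2.2) are attained, and*
$$V(T,x)=V_{alp}(T,x)=V_{dlp}(T,x)=\min_{t\ge T}h(t,x)=\begin{cases}h(T,x),&x\le b(T),\\ g(x),&x\ge b(T).\end{cases}$$

(c) *The mean of $\psi$ is $2$. There is a measure $U$ on $(0,\infty)$ of total mass $1/2$ such that*
$$b'(t)=\int\frac{U(d\xi)}{t+\xi},\qquad t>0.$$

*Proof.* (a) By (4.2) and Proposition 4.2, $b$ is an increasing bijection of $[0,\infty)$. Proposition 5.2 gives
$$\frac d{dt}h(t,b(t))=e^{-b(t)}b'(t).$$
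Since $f$ is Lipschitz, $h$ is continuous up to $t=0$, and $h(0,0)=0$. Therefore
$$h(t,b(t))=1-e^{-b(t)}=g(b(t)).\tag{5.3}$$

Let $y>0$. By Proposition 5.2(a), the function $t\mapsto h(t,y)$ decreases strictly up to $t=b^{-1}(y)$ and increases strictly afterwards. Its minimum is $g(y)$, by (5.3). For $y\le0$, it increases strictly from $f(y)=0=g(y)$. This proves (a), and also the last equality in (b).

(c) Here $b'=q(\cdot,0)$. This function is holomorphic on $\Omega$, positive on $(0,\infty)$, and has non-positive imaginary part on $\mathbb H$. By [17, Corollary 7.4], such a function has the form $k+\int_{[0,\infty)}(t+\xi)^{-1}U(d\xi)$ with $k\ge0$ and $U\geq 0$.

The bound $b'\le1/(2t)$ gives $k=0$, and also $b(t)=O(\log t)$ at infinity. Integrability of $b'$ at zero gives $U(\{0\})=0$. Since $bb'\to0$ at infinity, (4.6) forces $m=2tb'\to1$. So $U$ has mass $1/2$.

Finally, $b(t)/\sqrt t\to0$ as $t\to\infty$. The left-hand side of (5.3) therefore tends to $\frac12f(\infty)=\frac12\int z\,\psi(dz)$, while the right-hand side tends to $1$. In particular $0\le f\le2$.

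(b) Suppose first that $x\le b(T)$. If $\tau^*<T$, then $X(\tau^*)=b(T-\tau^*)$. If $\tau^*=T$, then $X(T)\le0$. In both cases $h(T-\tau^*,X(\tau^*))=g(X(\tau^*))$. The process $h(T-u,X(u))$ is a bounded martingale, and $f$ is feasible for (2.2) by (a). Hence
$$V(T,x)\ge E[g(X(\tau^*))]=h(T,x)\ge V_{dlp}(T,x).$$

Suppose next that $x>b(T)$, so that $\tau^*=0$. Let $T'=b^{-1}(x)>T$. The payoff $F=h(T'-T,\cdot)$ is feasible for (2.2) by (a), and its cost is $h(T',x)=g(x)$. Thus $V(T,x)\ge g(x)\ge V_{dlp}(T,x)$.

In both cases Theorem 2.1 turns these inequalities into equalities. The law of $(\tau^*,X(\tau^*))$ is then optimal for (2.1). $\square$

**Theorem 5.4 (Strong Duality for Problem II).** *Assume Condition 3.1, and let $b,\psi$ be as constructed above for Problem II. Put $F(y)=1$ for $y\le0$ and $F(y)=\psi((0,y])$ for $y>0$. For all $T>0$ and $x\in\mathbb R$, the rule $\tau^*$ is optimal, the optimal values of (2.1) and (2.2) are attained, and*
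$$V(T,x)=V_{alp}(T,x)=V_{dlp}(T,x)=\min_{y\le x}P_TF(y)=\begin{cases}P_TF(x),&x\le b(T),\\ \pi(T),&x\ge b(T).\end{cases}$$

*Proof.* For $t>0$ we have $P_tF=1-h_y(t,\cdot)$. By Proposition 5.2, this function decreases up to $b(t)$ and increases afterwards. Its minimum is $1-Q(t)=\pi(t)$. This gives the last equality, and shows that $F(\cdot-a)$ is feasible for (2.2) for every $a\ge0$.

Let $x\le b(T)$. The bounded martingale $P_{T-u}F(X(u))$ equals the reward at time $\tau^*$. Hence $\tau^*$ earns $P_TF(x)$, which is the cost of $F$.

Let $x>b(T)$. Then $\tau^*=0$ earns $\pi(T)$, which is the cost of $F(\cdot-a)$ with $a=x-b(T)$.

Theorem 2.1 completes the proof. $\square$

## 6 Examples

In the first two examples $S$ is a Black–Scholes stock price with volatility $\sigma$, the strike is $K$, and $\vartheta$ is the time to maturity. The functions $V$, $f$ and $b$ are those of Theorem 5.3.

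**Example 6.1 (American call and stock loan).** Suppose that there are no dividends and that the interest rate is $r=-\sigma^2/2$. The discounted payoff of the call is
$$e^{-r\tau}(S(\tau)-K)^+=e^{-r\tau}S(\tau)\,g\big(\log(S(\tau)/K)\big).$$
Change measure by the martingale $e^{-ru}S(u)/S(0)$. Under the new measure, $\log S$ has drift $r+\sigma^2/2=0$. The American price is therefore
$$S(0)\,V\big(\sigma^2\vartheta/2,\ \log(S(0)/K)\big).$$

The same change of measure applies to the European claim with payoff
$$S\cdot E\big[\min\big(\log^+(S/K),\,Y\big)\big],$$
where the expectation is over the variable $Y$ of (5.1). By Theorem 5.3, the price of this claim is never below $(S-K)^+$. It equals the American price throughout the continuation region $\{S<Ke^{b(\sigma^2\vartheta/2)}\}$. Thus the call is representable in the sense of [6], for every maturity. A seller who starts in the continuation region can hedge against every exercise policy by buying this one claim, at exactly the American price.

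A stock loan with loan rate $\gamma$ on a stock without dividends has discounted payoff $e^{-r\tau}(S(\tau)-Ke^{\gamma\tau})^+$. It is a call on $e^{-\gamma u}S(u)$ with interest rate $r-\gamma$; see [18]. The conclusion therefore holds for every riskless rate $r$, provided that $\gamma=r+\sigma^2/2$.

**Example 6.2 (American put).** Let the interest rate be $0$ and the dividend yield be $-\sigma^2/2$. Then $\log S$ has no drift, and $(K-S)^+=Kg(\log(K/S))$. The put is represented by the bounded European payoff $Kf(\log(K/S))$.

Its exercise boundary is $S^*(\vartheta)=Ke^{-b(\sigma^2\vartheta/2)}$. Since $b$ is a Bernstein function, $S^*$ is completely monotone:
$$(-1)^k\,\frac{d^kS^*}{d\vartheta^k}\ge0\qquad\text{for all }k\ge0.$$
For the put with a positive rate and no dividends, the case $k=2$ is the convexity theorem of [1, 8].

**Example 6.3 (Digital claim with a rebate).** For $a>0$ let $H_a(t)=1/(2t+2\sqrt t/a)$. For $t\in\mathbb H$, the denominator has argument between $\theta/2$ and $\theta$, and $1/H_a-2t$ has positive imaginary part. Thus $H_a(t)\in K(t)$ by (3.2). Also $zH_a(z^2)=a/(2+2az)$ is holomorphic near $0$.

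Since $K(t)$ is convex and contains $0$, Condition 3.1 holds for every finite sum $\sum_j\gamma_jH_{a_j}$ with $\gamma_j>0$ and $\sum_j\gamma_j\le1$. Theorem 5.4 therefore applies to all the rebates
$$\pi(t)=1-\prod_j\big(1+a_j\sqrt t\,\big)^{-\gamma_j}.$$

## 7 Concluding Remarks

For the rewards considered here, the relaxation of Helmes and Stockbridge remains exact over a finite horizon. The proof has two separate parts. The invariance theorem shows that the stopping boundary is a complete Bernstein function. The time-inverted boundary is then the Laplace exponent of a subordinator, and the first passage of that subordinator below a parabola gives the European payoff.

The restriction on the interest rate enters through the boundary condition. For a call with another negative rate, or for a put with a positive rate, both without dividends, the formal computation of Section 3.1 gives the same interior equation. The boundary condition, however, acquires a non-zero real constant in place of $H$. Such a constant does not lie in $K(t)$, so the proof of Theorem 3.3 does not apply. This paper therefore does not decide whether the put with a positive interest rate is representable.
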